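\documentclass{article}
\usepackage[a4paper, left=80pt, right=80pt]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round, authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Fuk--Nagaev inequality in smooth Banach spaces:\\
A short proof with a single supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

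\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Fuk--Nagaev inequality of
\citet{MF25} for martingales in $(2,D)$-smooth Banach spaces.
We truncate the increments of the norm instead of the vectors, and we
absorb the truncation error into one nonnegative supermartingale.
Optional stopping then gives the result for all moment orders $q>2$ at
once. The constant obtained in the polynomial term is smaller than the
original one and does not depend on $D$.
\end{abstract}

\section{Introduction}

\emph{Fuk--Nagaev inequalities} \citep{FN71, Fuk73, Nagaev79} describe
the concentration of sums whose terms have only finitely many moments.
In the classical setting, $S_n$ is a sum of independent centered real
random variables whose variances add up to $\sigma^2$ and whose absolute
moments of order $q>2$ add up to $C_q^q$. Then
\begin{equation*}
    \P[\, |S_n| > t \,]
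    \leq
    \alpha_q \frac{C_q^q}{t^q}
    + 2\exp\left(-\beta_q \frac{t^2}{\sigma^2}\right),
    \qquad t>0,
\end{equation*}
where $\alpha_q,\beta_q>0$ are determined by $q$. The first term accounts
for one large summand and the second for many small ones.

For real martingales, \citet{Rio17} proved a quantile form of this bound
in which the subgaussian term has the optimal constant.
For martingales in smooth Banach spaces, \citet{Pinelis94} obtained
exponential inequalities from a supermartingale built on the hyperbolic
cosine of the norm. \citet[Theorem~2.2]{MF25} combined the two methods
to carry Rio's bound over to smooth Banach spaces.
Their proof is the only one we know of. Besides Pinelis' supermartingale,
it relies on a maximal inequality and subadditivity for integrated
quantile functions, and on Rio's lemmas about moments and exponential
series. The resulting bound is optimized in seven steps by means of
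inverse Legendre transforms, with separate arguments for $q\leq3$ and
$q>3$.

Here we prove their theorem, with a better constant, without any of these
auxiliary results. There are two simplifications. First, we work with the
real process $\norm{M_i}$ throughout. Smoothness is needed only to bound
the drift of its square, and its increments can be truncated from above
with no recentering. Second, Young's inequality bounds the truncation
error by the $q$-th power of the increment, which we subtract in the
exponent of the supermartingale. The inequality $e^z\geq 1+z$, applied at
a stopping time, then does the work of the quantile calculus.

\section{Main Result}

We work on a probability space $(\Omega,\F,\P)$. Random vectors are taken
to be almost surely separably valued, and their expectations are Bochner
integrals.

\begin{definition}[$(2,D)$-smoothness, \citealp{Pinelis94}]
For $D\geq1$, we say that a Banach space $(\X,\norm{\cdot})$ is
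\emph{$(2,D)$-smooth} if
\begin{equation}\label{eq:smooth}
    \norm{v+w}^2+\norm{v-w}^2 \leq 2\norm{v}^2+2D^2\norm{w}^2
    \quad\text{for all } v,w\in\X.
\end{equation}
\end{definition}

The definition printed in \citet{MF25} has $D$ in place of $D^2$.
That condition implies \eqref{eq:smooth}, so both conventions are covered.

\begin{theorem}[Fuk--Nagaev inequality]\label{thm:main}
Let $(M_i,\F_i)_{0\leq i\leq n}$ be a martingale with $M_0=0$ in a
$(2,D)$-smooth Banach space. Write $\xi_i:=M_i-M_{i-1}$ and
$\E_i:=\E[\,\cdot\mid\F_i]$. Suppose that $q>2$ and that
\begin{equation}\label{eq:moments}
    \sigma^2:=\esssup\sum_{i=1}^n\E_{i-1}[\norm{\xi_i}^2]
    \quad\text{and}\quad
    C_q^q:=\esssup\sum_{i=1}^n\E_{i-1}[\norm{\xi_i}^q]
\end{equation}
are finite. Then every $u\in(0,1)$ satisfies
\begin{equation}\label{eq:main}
    \P\left[
        \max_{1\leq i\leq n}\norm{M_i}
        \leq D\sigma\sqrt{2\log(2/u)}+\kappa_q\,C_q\,u^{-1/q}
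    \right]\geq 1-u,
    \qquad
    \kappa_q:=\frac{q+3}{4}+\frac{2^{2-q}}{3}.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Recovering the original constant}

Theorem~2.2 of \citet{MF25} is the bound \eqref{eq:main} with the
polynomial term $c_{q,D}\,C_q\,(2/u)^{1/q}$, where
\begin{equation*}
    c_{q,D}=\frac{1}{2q}+\min\{1/q,1/5\}+1+\one_{q>3}\frac{D^2q}{3}.
\end{equation*}
It follows from Theorem~\ref{thm:main} because
$\kappa_q<2^{1/q}c_{q,D}$. Indeed, for $2<q\leq3$, convexity of
$q\mapsto\kappa_q$ gives
\begin{equation*}
    \kappa_q\leq\max\{\kappa_2,\kappa_3\}
    =\frac53=\frac54\cdot\frac43<2^{1/q}c_{q,D},
\end{equation*}
since $2^{1/3}>5/4$ and $c_{q,D}\geq 41/30>4/3$.
For $q>3$, we have $\kappa_q<1+q/4<c_{q,D}$.

\subsection{Passing to a tail bound}

Given $t>0$, let $u$ be the right-hand side of \eqref{eq:tail} below.
If $u<1$, then each of the two summands of the threshold in
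\eqref{eq:main} is at most $t/2$. If $u\geq1$, then \eqref{eq:tail} is
trivial. This yields the next statement.

\begin{corollary}[Tail bound]
In the setting of Theorem~\ref{thm:main} with $\sigma>0$, every $t>0$
satisfies
\begin{equation}\label{eq:tail}
    \P\left[\max_{1\leq i\leq n}\norm{M_i}>t\right]
    \leq
    \left(\frac{2\kappa_qC_q}{t}\right)^q
    +2\exp\left(-\frac{t^2}{8D^2\sigma^2}\right).
\end{equation}
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We construct a supermartingale, bound its compensator, and stop it.
Two elementary lemmas used along the way are proved in
Appendix~\ref{app:technical}.

Several ideas come from earlier work. Stopping a supermartingale built on
$\cosh(\lambda\norm{M_i})$ is the method of
\citet[Theorem~3.2]{Pinelis94}. Truncating at a level of order
$C_qu^{-1/q}$, and charging the excess by its mean divided by $u$, comes
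from \citet{Rio17}; our last step is a direct substitute for his use of
integrated quantiles. Separating small from large increments at a second
threshold goes back to \citet{FN71}, and small increments are treated as
in Bernstein's inequality. Exponents containing the observed increments
are familiar from self-normalized inequalities
\citep{delaPena99, BT08}.

Fix $u\in(0,1)$. If $\sigma=0$ or $C_q=0$, then the martingale vanishes
almost surely, so we assume that both are positive. The claim is invariant
under rescaling the martingale, so we may also assume that
\begin{equation*}
    C_q^q=u.
\end{equation*}
We set
\begin{equation*}
    x:=\log(2/u),\qquad
    L:=1-\frac1q,\qquad
    r:=D\sigma\sqrt{2x}+\kappa_q,\qquad
    R(z):=\sum_{k\geq3}\frac{z^k}{k!}\quad(z\geq0).
\end{equation*}
Our goal is to show that $\P[\max_i\norm{M_i}>r]\leq u$.

\subsection{Constructing the supermartingale}

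Write $\rho_i:=\norm{M_i}$, $\delta_i:=\rho_i-\rho_{i-1}$ and
$s_i:=\norm{\xi_i}$. The triangle inequality, Jensen's inequality and
Lemma~\ref{lem:drift} give, respectively,
\begin{equation}\label{eq:norm}
    \delta_i\leq s_i,\qquad
    \E_{i-1}[\delta_i]\geq0,\qquad
    \E_{i-1}[2\rho_{i-1}\delta_i+\delta_i^2]\leq D^2\,\E_{i-1}[s_i^2].
\end{equation}
This is all we need to know about the Banach space.

\begin{lemma}[Penalized supermartingale]\label{lem:super}
Let $\lambda>0$ and
$\gamma_i:=\E_{i-1}\big[\tfrac12\lambda^2D^2s_i^2
+R(\lambda\min\{s_i,L\})\big]$. Then
\begin{equation*}
    Z_k:=\cosh(\lambda\rho_k)\,
    \exp\left(-\sum_{i=1}^k\gamma_i-\frac{\lambda}{q}\sum_{i=1}^k s_i^q\right),
    \qquad 0\leq k\leq n,
\end{equation*}
is a nonnegative supermartingale with $Z_0=1$.
\end{lemma}

\begin{proof}
Put $\eta_i:=\min\{\delta_i,L\}$. Young's inequality $s_i\leq L+s_i^q/q$
shows that $0\leq\delta_i-\eta_i\leq s_i^q/q$. As
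$\cosh(y+z)\leq e^z\cosh y$ for $z\geq0$, it follows that
\begin{equation*}
    e^{-\lambda s_i^q/q}\cosh(\lambda\rho_i)
    \leq\cosh(\lambda\rho_{i-1}+\lambda\eta_i).
\end{equation*}
We have $-\rho_{i-1}\leq\eta_i\leq\delta_i$, $\eta_i^2\leq\delta_i^2$ and
$\max\{\eta_i,0\}\leq\min\{s_i,L\}$. Hence the Taylor bound of
Lemma~\ref{lem:taylor}, with $a=\lambda\rho_{i-1}$ and $b=\lambda\eta_i$,
gives
\begin{equation*}
    e^{\gamma_i}\frac{Z_i}{Z_{i-1}}
    =\frac{e^{-\lambda s_i^q/q}\cosh(\lambda\rho_i)}{\cosh(\lambda\rho_{i-1})}
    \leq
    1+\lambda\delta_i\tanh(\lambda\rho_{i-1})+\frac{\lambda^2\delta_i^2}{2}
    +R(\lambda\min\{s_i,L\}).
\end{equation*}
Since $\tanh a\leq a$ for $a\geq0$, the last two inequalities in
\eqref{eq:norm} yield
\begin{equation*}
    \E_{i-1}\left[\lambda\delta_i\tanh(\lambda\rho_{i-1})
        +\frac{\lambda^2\delta_i^2}{2}\right]
    \leq\frac{\lambda^2}{2}\,\E_{i-1}[2\rho_{i-1}\delta_i+\delta_i^2]
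    \leq\frac{\lambda^2D^2}{2}\,\E_{i-1}[s_i^2].
\end{equation*}
Therefore $\E_{i-1}[Z_i]\leq e^{-\gamma_i}(1+\gamma_i)Z_{i-1}\leq Z_{i-1}$.
\end{proof}

\subsection{Bounding the compensator}

Let $h>0$ and $0<\lambda<1/h$. We call $s\geq 0$ small if $s\leq3h$ and
large otherwise. For small $s$, the bound $k!\geq2\cdot3^{k-2}$ and the
geometric series give
\begin{equation*}
    R(\lambda\min\{s,L\})\leq R(\lambda s)
    \leq\frac{\lambda^2s^2}{2}\cdot\frac{\lambda h}{1-\lambda h}.
\end{equation*}
For large $s$, we use that $R$ is convex with $R(0)=0$ to get
\begin{equation*}
    R(\lambda\min\{s,L\})\leq R(\lambda L)
    \leq\lambda h\,R(L/h)
    \leq\lambda h\,e^{L/h}\left(\frac{s}{3h}\right)^q.
\end{equation*}
The sum of the two bounds is valid for every $s \geq 0$. By
\eqref{eq:moments}, $D\geq1$ and $C_q^q=u=2e^{-x}$, we obtain almost surely
\begin{equation}\label{eq:compensator}
    \frac1\lambda\sum_{i=1}^n\gamma_i
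    \leq
    \frac{D^2\sigma^2}{2(1/\lambda-h)}
    +\frac23\cdot\frac{e^{L/h-x}}{(3h)^{q-1}}.
\end{equation}
We now fix the two parameters by
\begin{equation*}
    xh=L+\frac{q-1}{4}
    \qquad\text{and}\qquad
    \frac1\lambda=h+\frac{D\sigma}{\sqrt{2x}}.
\end{equation*}
The first term on the right of \eqref{eq:compensator} becomes
$D\sigma\sqrt{x/2}$. Since $ze^{-z}\leq1/e$ and $e>8/3$, the second
becomes
\begin{equation*}
    \frac23\left(\frac{e^{-1/(4h)}}{3h}\right)^{q-1}
    \leq\frac23\left(\frac{4}{3e}\right)^{q-1}
    \leq\frac{2^{2-q}}{3}.
\end{equation*}
Adding $x/\lambda=xh+D\sigma\sqrt{x/2}$, we arrive at
\begin{equation}\label{eq:budget}
    \frac1\lambda\left(x+\sum_{i=1}^n\gamma_i\right)
    \leq D\sigma\sqrt{2x}+L+\frac{q-1}{4}+\frac{2^{2-q}}{3}
    =r-\frac1q.
\end{equation}

\subsection{Stopping the supermartingale}

Let $A:=\{\max_i\rho_i>r\}$. Let $\tau$ be the first index $i$ with
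$\rho_i>r$, and put $\tau:=n$ if there is none. The sum
$T:=\sum_{i=1}^ns_i^q$ satisfies $\E[T]\leq C_q^q=u$, and
Lemma~\ref{lem:super} gives $\E[Z_\tau]\leq1$ by optional stopping.
On $A$ we have $u\cosh(\lambda\rho_\tau)\geq e^{\lambda r-x}$, so
\eqref{eq:budget} implies
\begin{equation*}
    uZ_\tau
    \geq\exp\left(\lambda r-x-\sum_{i=1}^n\gamma_i-\frac{\lambda}{q}T\right)
    \geq\exp\left(\frac{\lambda}{q}(1-T)\right)
    \geq1+\frac{\lambda}{q}(1-T).
\end{equation*}
Thus the nonnegative random variable $uZ_\tau+\lambda T/q$ is at least
$1+\lambda/q$ on $A$. By Markov's inequality,
\begin{equation*}
    \P[A]\leq\frac{u\,\E[Z_\tau]+\lambda\,\E[T]/q}{1+\lambda/q}\leq u.
\end{equation*}
This proves Theorem~\ref{thm:main}. \qed

\begin{remark}[Comparison with the original proof]
Three points in \citet[Section~4]{MF25} need further justification.
The truncated vectors $\one_{\norm{\xi_i}\leq L}\,\xi_i$ are used as
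martingale differences, although they need not be conditionally centered.
Their estimates (4.5) and (4.7) involve sums of essential suprema, whereas
\eqref{eq:moments} controls essential suprema of sums. Finally, their
Step~1 produces the term $D^2\min\{1/q,1/5\}$, which enters $c_{q,D}$
without the factor $D^2$. The argument above avoids all three points, and
it confirms their theorem with the constant as stated.
\end{remark}

\appendix

\section{Two elementary lemmas}\label{app:technical}

The first lemma is a conditional form of
\citet[Proposition~2.5]{Pinelis94}. We prove it by concavity, so that the
norm need not be differentiated.

\begin{lemma}[Drift of the squared norm]\label{lem:drift}
In the setting of Theorem~\ref{thm:main}, for $1\leq i\leq n$ we have
\begin{equation*}
    \E_{i-1}\big[\norm{M_i}^2-\norm{M_{i-1}}^2\big]
    \leq D^2\,\E_{i-1}\big[\norm{\xi_i}^2\big].
\end{equation*}
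\end{lemma}

\begin{proof}
The martingale is square integrable by \eqref{eq:moments}.
Fix $B\in\F_{i-1}$, put $V:=D^2\,\E[\one_B\norm{\xi_i}^2]$, and define
\begin{equation*}
    g(t):=\E\big[\one_B\big(\norm{M_{i-1}+t\xi_i}^2-\norm{M_{i-1}}^2\big)\big]
    -Vt^2,
    \qquad t\in\R.
\end{equation*}
It suffices to show that $g(1)\leq0$. The function $g$ is continuous, and
it is midpoint concave by \eqref{eq:smooth}, so it is concave. Moreover,
$g(0)=0$, and $g(t)\geq-Vt^2$ by the conditional Jensen inequality, because
$\E_{i-1}[\xi_i]=0$. Hence
$g(1)\leq-g(-\varepsilon)/\varepsilon\leq V\varepsilon$ for every
$\varepsilon>0$.
\end{proof}

\begin{lemma}[Taylor bound]\label{lem:taylor}
Let $R(z)=\sum_{k\geq3}z^k/k!$. For $a\geq0$ and $b\geq-a$, we have
\begin{equation*}
    \frac{\cosh(a+b)}{\cosh a}
    \leq1+b\tanh a+\frac{b^2}{2}+R(\max\{b,0\}).
\end{equation*}
\end{lemma}

\begin{proof}
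For $b\geq0$, expand $\cosh$ in its Taylor series at $a$ and bound each
derivative of order at least three by $\cosh a$. For $b<0$, the remainder
after the quadratic term is $b^3\sinh(\zeta)/6$ for some
$\zeta\in[a+b,a]$. It is nonpositive because $\zeta\geq0$.
\end{proof}

\end{document}
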